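# Horizon-Free Proximal Causal Inference for Longitudinal Data: An Osgood Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal inference identifies the effect of $T$ successive treatments under unmeasured confounding through $T$ coupled ill-posed equations. How much data this recursion intrinsically requires as $T$ grows has been unclear. We answer this question under bounded cumulative propensity weights, which separate ill-posedness from poor overlap. If each outcome bridge equation has modulus of continuity $\omega$, the minimax error is given, up to constants in scale and speed, by $T$ Euler steps of $\dot y=\omega(y)$ started at $n^{-1/2}$. A dichotomy follows. When Osgood's condition $\int_0^1 du/\omega(u)=\infty$ holds, a sequential imputation estimator has sample complexity independent of $T$. When it fails, every estimator needs superexponentially many trajectories in the worst case. Treatment bridges behave differently: even with one unknown scalar per stage and a fixed condition number $\tau$, the sample complexity is $\tau^{\Theta(T)}$. Joint estimation of the stages cannot remove either barrier.

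## 1 Introduction

Treatment decisions in long observational studies often depend on a patient state that is never recorded. Proximal causal inference (PCI) recovers causal effects in this setting from two families of proxies (Miao et al., 2018; Ying et al., 2023). Over $T$ time steps it requires a chain of *bridge functions*, each solving an integral equation whose right-hand side is the neighboring bridge. An error at one stage becomes the input of an ill-posed problem at the next.

Existing analyses of this chain give upper bounds for particular estimators. Meza & Singh (2025) treat two stages. Their sequential rates deteriorate through compounding, and their simultaneous estimator does better under an additional relative well-posedness condition. Miao et al. (2022) allow general $T$, with bounds that contain a product of stagewise ill-posedness factors. The Neural-PCI paper (Anonymous, 2026) puts the horizon at the center. It argues that sequential estimation is exponential in $T$, while joint Maximum Moment Restriction (MMR) estimation is polynomial whenever each stage has bounded ill-posedness.

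These results leave open which part of the growth belongs to the algorithm and which to the problem. They also leave open whether any growth is necessary. We settle both questions for models defined by per-stage conditions on one bridge family.

**Contributions.**

- (i) We give a backward imputation estimator whose error bound contains no explicit factor of $T$. It needs neither a Markov assumption nor closedness of the function classes.
- (ii) We prove a lower bound of the same form for every modulus, horizon and sample size. It holds inside the causal model, with a single time-constant confounder.
- (iii) We deduce that the worst-case sample complexity for outcome bridges is either bounded in $T$ or superexponential. Osgood's uniqueness criterion for differential equations decides which.
- (iv) We show that the two bridge families are not symmetric over time. The condition that makes outcome bridges horizon-free leaves treatment bridges exponentially hard.

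Section 2 defines the models, Section 3 the estimator, and Section 4 the guarantees. Section 5 works out examples. Formal statements and proofs are in Appendices A–E, and related work is in Appendix F.

## 2 Proximal Identification and the Horizon Barrier

We observe $n$ i.i.d. trajectories with treatments $A_t$, covariates $L_t=(Z_t,W_t,X_t)$ for $0\le t<T$, and an outcome $|Y|\le1$. Here $Z_t$ and $W_t$ are treatment- and outcome-inducing proxies for an unmeasured $U_t$, and bars denote histories. The target is $\theta=\mathbb E[Y^{\bar a}]$ for a fixed regime $\bar a$.

Let $C$ be the first $t$ with $A_t\ne a_t$, with $C=T$ if there is none. Put $S_t=\mathbf 1(C>t)$.

### 2.1 Bridge Functions and Identification

**Assumption 1 (Proximal structure).** Observed proxies and outcomes equal their potential values under the treatments received. Given $C\ge t$ and $(\bar U_t,\bar X_t)$, the pair $(\bar Z_t,A_t)$ is independent of $(\bar W^{\bar a}_{T-1},Y^{\bar a})$. Given $C>t$ and $\bar X_t$, each of $\bar Z_t$ and $\bar W_t$ is complete for $\bar U_t$.

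**Assumption 2 (Overlap).** For constants $\gamma_t\ge0$ with sum $\Gamma$,
$$P(C=t\mid \bar U_t,\bar L_t,C\ge t)\le\gamma_t\,P(C>t\mid \bar U_t,\bar L_t,C\ge t).$$

Cumulative inverse propensities are then at most $e^\Gamma$. An oracle who knew them would have error $O(n^{-1/2})$ at every horizon with the same $\Gamma$. The schedule $\gamma_t=\Gamma/T$ describes a fixed follow-up period observed on a finer and finer grid.

*Outcome bridges* $H_t=h_t(\bar W_t,\bar X_t)$, with $H_T=Y$, satisfy
$$\mathbb E[S_t(H_{t+1}-H_t)\mid\bar Z_t,\bar X_t]=0,\qquad \theta=\mathbb E[H_0].\tag{1}$$
*Treatment bridges* $Q_t=q_t(\bar Z_t,\bar X_t)$, with $Q_{-1}=1$, satisfy
$$\mathbb E[S_tQ_t-S_{t-1}Q_{t-1}\mid\bar W_t,\bar X_t]=0,\qquad\theta=\mathbb E[S_{T-1}Q_{T-1}Y].\tag{2}$$
The two formulas for $\theta$ are the identification results of Ying et al. (2023). We make them part of the definition of a bridge family and verify them directly in our constructions.

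### 2.2 Per-Stage Ill-Posedness

The analyst knows classes $\mathcal H_t$ of functions of $(\bar W_t,\bar X_t)$, bounded by 1. Their Rademacher complexity $\mathbb E\sup_h|n^{-1}\sum_i\epsilon_ih(o_i)|$ is at most $r_n\ge n^{-1/2}$ at any $n$ points. The unit ball of a reproducing kernel Hilbert space (RKHS) with kernel bounded by 1 has $r_n=n^{-1/2}$.

The analyst also has kernels $k_t\le1$ on $(\bar Z_t,\bar X_t)$, with feature maps $\Phi_t$. All classes are assumed separable, so that suprema and approximate minimizers can be taken measurable. Define
$$\|f\|_t=(\mathbb E[S_tf^2])^{1/2},\qquad |f|_t=\|\mathbb E[S_tf\,\Phi_t]\|.$$
Thus $|f|_t^2$ is the population MMR risk of $f$.

A *modulus* is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. In particular $\omega(x)\ge\min(x,1)$, and $x/\omega(x)$ is nondecreasing.

**Outcome model.** This model contains the laws that satisfy Assumptions 1–2, have outcome bridges $h_t\in\mathcal H_t$, and obey
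$$\|h-h'\|_t\le\Lambda\,\omega(|h-h'|_t)\qquad\text{for all } t \text{ and } h,h'\in\mathcal H_t.\tag{3}$$
A finite condition number, $\|h-h'\|_t\le\tau|h-h'|_t$ with $\tau\ge1$, gives (3) with $\omega(x)=\min(\tau x,1)$ and $\Lambda=2$.

**Treatment model.** Here the analyst knows classes $\mathcal Q_t$, bounded by 2 and of complexity at most $r_n$. The seminorm $|\cdot|'_t$ is defined like $|\cdot|_t$ from a kernel on $(\bar W_t,\bar X_t)$. The model contains the laws that satisfy Assumptions 1–2, have treatment bridges $q_t\in\mathcal Q_t$, and obey
$$\|q-q'\|_t\le\tau\,|q-q'|'_t\qquad\text{for all } t \text{ and } q,q'\in\mathcal Q_t.\tag{4}$$

We write $\mathfrak R^H_n$ and $\mathfrak R^Q_n$ for the minimax risk $\inf_{\hat\theta}\sup_P\mathbb E|\hat\theta-\theta|$ in the two models. The *sample complexity* $n_T(\varepsilon)$ is the least $n$ at which the risk is at most $\varepsilon$.

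## 3 Backward Imputation

The usual recursion fits $H_t$ to $\hat H_{t+1}$ for everyone still following the regime. We use an estimated bridge only for the subjects who leave at its stage.

Keep each trajectory according to an independent fair coin $I_i\in\{0,1\}$, and write $\mathbb P_nf=\frac2n\sum_iI_if(O_i)$, where $O_i$ is the $i$th trajectory. This thinning simplifies the proof. Define the imputed outcome
$$\hat Y=\begin{cases}Y,&C=T,\\ \hat h_C(\bar W_C,\bar X_C),&C<T.\end{cases}$$
For $t=T-1,\dots,0$, choose $\hat h_t$ to minimize
$$\big\|\mathbb P_n[S_t(h-\hat Y)\Phi_t]\big\|\quad\text{over } h\in\mathcal H_t\tag{5}$$
to within $n^{-1/2}$. The selection rule may use only the list of kept trajectories with $C>t$, whose imputed outcomes are already available. Finally set $\hat\theta=\mathbb P_n\hat Y$.

The square of (5) is an ordinary MMR V-statistic (Mastouri et al., 2021; Kompa et al., 2022). Two features remove the horizon from the analysis. First, each subject contributes one bounded imputed outcome, so sampling noise does not add up over stages. Second, $\hat h_t$ is trained on subjects with $C>t$ and evaluated on subjects with $C=t$, so it is automatically cross-fitted.

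## 4 Theoretical Guarantees

**Notation.** For $\lambda>0$, define $\Psi_\lambda(x)=y_0$ through
$$y_T=x,\qquad y_t=y_{t+1}+\lambda\gamma_t\,\omega(y_{t+1}).\tag{6}$$
This is Euler's scheme for $\dot y=\lambda\omega(y)$, with the departure odds $\gamma_t$ as step sizes.

**Finding 1: The minimax error is an Euler iterate.** For all function classes, backward imputation has error at most $71\,\Psi_{4\Lambda}(r_n)$ (Theorem A.1). Conversely, every modulus has an RKHS ball and a kernel, both independent of $n$ and $T$, for which
$$c\,\Psi_1(n^{-1/2})\le\mathfrak R_n^H\le71\,\Psi_{4\Lambda}(n^{-1/2}).\tag{7}$$
This holds for all $n$ and $T$, all schedules with $\Gamma\le1$, and all $\Lambda\ge\Lambda_0$, where $c$ and $\Lambda_0$ are absolute constants (Lemma C.1 and Theorem C.2). For $\Gamma>1$, the lower bound applies to the submodel with odds $\gamma_t/\Gamma$.

**Finding 2: The sample complexity is bounded or superexponential.** Fix $\Gamma>0$, let $\gamma_t=\Gamma/T$, and take the model in (7). Then (Theorem D.1)
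$$\begin{aligned}\int_0^1\frac{du}{\omega(u)}=\infty\quad&\Longrightarrow\quad\sup_Tn_T(\varepsilon)<\infty\quad\text{for every }\varepsilon>0,\\ \int_0^1\frac{du}{\omega(u)}<\infty\quad&\Longrightarrow\quad\frac{\log n_T(\varepsilon)}{T}\to\infty\quad\text{for all small }\varepsilon>0.\end{aligned}$$
The first implication holds for arbitrary classes with $r_n\to0$ uniformly in $T$. The integral diverges exactly when $\dot y=\omega(y)$, $y(0)=0$ has only the zero solution (Osgood, 1898). When it converges, arbitrarily small sampling noise grows to a fixed size once there are enough stages.

**Finding 3: Treatment bridges are exponentially hard even when well posed.** Let $T\ge4$, $\tau\ge16$ and $\gamma_t=\Gamma/T$ with $0<\Gamma\le1$. There are one-parameter classes $\mathcal Q_t$ for which
$$\mathfrak R^Q_n\ge\Gamma/64\qquad\text{whenever } n\le(\tau/8)^{\lfloor T/2\rfloor-1}.\tag{8}$$
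Forward plug-in has error $O((2\tau)^Tr_n)$, so the sample complexity is $\tau^{\Theta(T)}$ (Theorem E.1). With the same condition number, outcome bridges give error at most $71e^{8\tau\Gamma}r_n$ at every horizon.

The difference comes from the direction of time. Every test function for an early outcome equation is also a test function for the later ones, so those equations telescope. The forward recursion instead tests $\hat Q_{t-1}$ against a new proxy $W_t$, which can expose an error that was invisible one step earlier.

## 5 Examples

Table 1 applies these results to standard classes. In the last three rows, $\mathcal H_t$ is an ellipsoid with semi-axes $b_i$, and the MMR norm detects its $i$th direction with strength at least of order $\sigma_i$. We take $s>1/2$ and $p>3/2$. Appendix D.1 has the calculations.

**Table 1.** Sample complexity of the outcome model at a small fixed accuracy, with $\gamma_t=1/T$.

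| Each stage | $\omega(x)$, up to constants | $n_T(\varepsilon)$ |
|---|---|---|
| Condition number of order $\tau$ | $\min(\tau x,1)$ | $\sup_Tn_T=e^{\Theta(\tau)}$ |
| $b_i=e^{-i^2}$, $\sigma_i=i^{-p}$ | $x\log^{p/2}(e/x)$ | bounded if and only if $p\le2$ |
| $b_i=i^{-s}$, $\sigma_i=i^{-p}$ | $x^{s/(s+p)}$ | $\exp(\exp(\Theta(T)))$ |
| $b_i=i^{-s}$, $\sigma_i=e^{-i}$ | $\log^{-s}(e/x)$ | tower of height $\Theta(T)$ |

**Joint versus sequential estimation.** The first row and (8) show that per-stage ill-posedness cannot yield a sample complexity polynomial in $\tau$ and $T$, for either bridge family. Corollary G.4 of Anonymous (2026) derives such a bound from their Remark G.3, which converts joint residuals into bridge errors without proof. That conversion therefore cannot hold in general. Their bound on the residuals themselves is unaffected.

## 6 Conclusion

Under bounded cumulative weights, the horizon dependence of outcome bridge estimation is governed by one scalar recursion. One integral decides whether the sample size must grow with the number of stages, and a sequential estimator is horizon-free whenever that integral diverges. Treatment bridges admit no comparable guarantee under the corresponding per-stage assumptions. Natural next questions are the exact speed constant in (7) and limit distributions that hold uniformly in $T$.

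## A Error Bound for Backward Imputation

**Theorem A.1 (Upper bound).** *For every law in the outcome model, the estimator of Section 3 satisfies $\mathbb E|\hat\theta-\theta|\le71\,\Psi_{4\Lambda}(r_n)$.*

*Proof.* Write $Y^*=H_C$ and $\Delta_t=\hat h_t-h_t$, and put
$$x_t=\mathbb E|\Delta_t|_t,\qquad e_t=\mathbb E\,\mathbb P_n[\mathbf 1(C=t)|\Delta_t|].$$
Norms of $\Delta_t$ are computed with the fitted function held fixed.

**Step 1: Telescoping.** On every trajectory,
$$S_t(Y^*-H_t)=\sum_{s=t}^{T-1}S_s(H_{s+1}-H_s),\qquad Y^*-H_0=\sum_{s=0}^{T-1}S_s(H_{s+1}-H_s).$$
For $s\ge t$, $\Phi_t$ is a function of $(\bar Z_s,\bar X_s)$. Hence (1) gives $\mathbb E[S_t(Y^*-H_t)\Phi_t]=0$ and $\mathbb EY^*=\theta$. Computing second moments,
$$\mathbb E\big\|\mathbb P_n[S_t(Y^*-H_t)\Phi_t]\big\|\le2\sqrt{2/n},\qquad\mathbb E|\mathbb P_nY^*-\theta|\le\sqrt{2/n}.\tag{9}$$

**Step 2: Uniform deviation at one stage.** We claim that
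$$\mathbb E\sup_{h\in\mathcal H_t}\big\|(\mathbb P_n-P)[S_th\Phi_t]\big\|\le32r_n.\tag{10}$$
By symmetrization, the left side is at most $4\,\mathbb E\sup_{h,g}|n^{-1}\sum_i\epsilon_iI_iS_{t,i}h(O_i)g(O_i)|$, where $g$ ranges over the unit ball of the RKHS of $k_t$. Write $hg=(h+g)^2/4-(h-g)^2/4$. Each class $\{h\pm g\}$ has complexity at most $2r_n$, and $u\mapsto I_iS_{t,i}u^2/4$ is 1-Lipschitz on $[-2,2]$.

Applying 1-Lipschitz maps that vanish at zero to the coordinates at most doubles a Rademacher complexity (Ledoux & Talagrand, 1991, Theorem 4.12). The total is therefore at most $4\cdot2\cdot2\cdot2r_n$, which proves (10).

**Step 3: Optimality of $\hat h_t$.** Compare $\hat h_t$ with $h_t$ in (5) and use $\|\Phi_t\|\le1$:
$$\begin{aligned}\|\mathbb P_n[S_t\Delta_t\Phi_t]\|&\le2\|\mathbb P_n[S_t(H_t-\hat Y)\Phi_t]\|+n^{-1/2}\\&\le2\|\mathbb P_n[S_t(H_t-Y^*)\Phi_t]\|+2\sum_{t<s<T}\mathbb P_n[\mathbf 1(C=s)|\Delta_s|]+n^{-1/2}.\end{aligned}$$
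Since $64+4\sqrt2+1\le71$, (9) and (10) give
$$x_t\le71r_n+2\sum_{t<s<T}e_s.\tag{11}$$

**Step 4: Automatic cross-fitting.** Let $G(f)=P[\mathbf 1(C=s)|f|]$ for functions $f$ of $\bar L_s$. Assumption 2 gives $G(f)\le\gamma_sP[S_s|f|]\le\gamma_s\|f\|_s$.

Let $\Delta_s^{-i}$ be the error obtained when $I_i$ is set to zero. It is independent of $(I_i,O_i)$. It equals $\Delta_s$ when $C_i=s$, and also when $I_i=0$. Therefore
$$2\,\mathbb E\big[I_i\mathbf 1(C_i=s)|\Delta_s(O_i)|\big]=\mathbb E\,G(\Delta_s^{-i})=2\,\mathbb E[(1-I_i)G(\Delta_s)]\le2\,\mathbb E\,G(\Delta_s).$$
Average over $i$, then apply (3) and Jensen's inequality:
$$e_s\le2\Lambda\gamma_s\,\omega(x_s).\tag{12}$$

**Step 5: Unrolling.** Let $z_t$ solve (6) with $\lambda=4\Lambda$ and $z_T=71r_n$. By (11), (12) and backward induction, $x_t\le z_{t+1}$. Hence
$$\mathbb E|\hat\theta-\theta|\le\sqrt{2/n}+\sum_{s=0}^{T-1}e_s\le z_0.$$
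Concavity gives $\omega(71u)\le71\omega(u)$, so $z_0\le71\Psi_{4\Lambda}(r_n)$. □

## B Completing a Pair of Hard Instances

Both lower bounds start from two laws $P_+$ and $P_-$ with the following properties.

- There is no $X$. The confounder $U=(V,D)$ is constant in time, $D$ lies in a finite set $\mathcal D$, and $V$ is a function of $Z_0$.
- Assumption 2 holds, and $(\bar Z,\bar A)$ is independent of $(\bar W^{\bar a},Y^{\bar a})$ given $U$.
- If $C<T$, then $Y$ and all $(W_t,A_t)$ with $t>C$ are independent noise with a fixed law.

We now enrich the proxies to obtain completeness. Fix an integer $M$ and bijections $\pi,\pi'$ from $\mathcal D\times\{1,\dots,M\}$ to $\{1,\dots,|\mathcal D|M\}$. For each subject, draw independent uniform $\ell,\ell'\in\{1,\dots,M\}$. Set $R=(V,\pi(D,\ell))$ and $R'=(V,\pi'(D,\ell'))$, and erase each independently with probability $1/2$. Append $R$ to every $Z_t$ and $R'$ to every $W_t$. We call the resulting law a *completion*.

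An unerased $R$ or $R'$ determines $U$, so a completion satisfies Assumption 1. Assumption 2 and $\theta$ are unchanged. Our classes and kernels ignore the new coordinates, so (3) and (4) are unchanged as well.

Both bridge families also exist and are bounded, although they need not lie in the given classes. One can take
$$H_t=2\cdot\mathbf 1(R'\text{ unerased})\,\mathbb E[Y^{\bar a}\mid U],\qquad Q_t=\frac{2\cdot\mathbf 1(R\text{ unerased})}{P(C>t\mid U)}.$$

**Lemma B.1 (Two-point bound).** *Suppose the laws of $n$ observed trajectories under $P_+$ and $P_-$ are within total variation distance $1/4$. Then every estimator has risk at least $|\theta_+-\theta_-|/4$ at some completion of $P_+$ or $P_-$.*

*Proof.* Take $M=4n^2$ and draw $\pi,\pi'$ independently and uniformly. With probability at least $3/4$, neither $(\ell_i)_{i\le n}$ nor $(\ell'_i)_{i\le n}$ has a repeated entry. This event is independent of the original data. On it, the two label sequences are uniform sequences of distinct labels, again independent of the original data.

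The two mixture laws are therefore within distance $1/2$, so their minimum has mass at least $1/2$. Integrate $|\hat\theta-\theta_+|+|\hat\theta-\theta_-|\ge|\theta_+-\theta_-|$ against that minimum. □

## C Lower Bound for Outcome Bridges

Let $\mathcal I$ be $\{2,3,\dots\}$ or a finite initial segment of it. Positive numbers $(b_i,\sigma_i)_{i\in\mathcal I}$ form a *$K$-representation* of $\omega$, for $K\ge1$, if
$$\sum_ib_i^2\le K,\qquad\sum_i\sigma_i^{2/3}\le K,\qquad\frac{\omega(x)}K\le\max_i\min\Big(b_i,\frac x{\sigma_i}\Big)\le K\omega(x)\quad(x>0).\tag{13}$$

**Lemma C.1 (Representation).** *Every modulus has a 3-representation.*

*Proof.* Start from $x_2=1$, and put $b_i=\omega(x_i)$ and $\sigma_i=x_i/\omega(x_i)$. Let $x_{i+1}$ be the largest $x>0$ with $\omega(x)\le b_i/2$ and $x/\omega(x)\le\sigma_i/2$. Stop if there is none. Both sums in (13) are bounded by geometric series with sum below 3.

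If $x\ge x_i$, then $b_i\le\omega(x)$. Otherwise $x/\sigma_i\le\omega(x)$. This gives the upper inequality.

For the lower inequality, use $i=2$ when $x\ge1$. For $x<1$, take the last $i$ with $x\le x_i$. If $x/\omega(x)>\sigma_i/2$, then $\min(b_i,x/\sigma_i)\ge\omega(x)/2$. Otherwise $x_{i+1}$ exists, is less than $x$, and has $b_{i+1}=b_i/2$. In that case $\min(b_{i+1},x/\sigma_{i+1})=b_{i+1}\ge\omega(x)/2$. □

Fix a $K$-representation, and add indices 0 and 1 with $b_0=b_1=\sigma_0=\sigma_1=1$. Let $\varphi_0=1$ and $\varphi_i(w)=\sqrt2\cos(\pi iw)$ on $[0,1]$, and put $c_0^2=1/(2K+4)$. For $W_t\in[0,1]$ and $Z_t=(\xi,\zeta)\in\{0,1\}\times[0,1]$, define
$$\mathcal H_t=\Big\{\sum_{i\ge0}v_i\varphi_i(W_t):\sum_{i\ge0}\frac{v_i^2}{b_i^2}\le c_0^2\Big\},\qquad k_t=c_0^2\Big(\mathbf 1(\xi=\xi')+\sum_{i\ge1}\sigma_i^{2/3}\varphi_i(\zeta)\varphi_i(\zeta')\Big).\tag{14}$$
Then $k_t\le1$. Also $\mathcal H_t$ is the unit ball of an RKHS with kernel bounded by 1, so $r_n=n^{-1/2}$.

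**Theorem C.2 (Lower bound).** *There are $c,\Lambda_0>0$, depending only on $K$, with the following property. For the classes (14), all $\Lambda\ge\Lambda_0$, all $n$ and $T$, and all schedules with $\Gamma\le1$,*
$$\mathfrak R_n^H\ge c\,\Psi_1(n^{-1/2}).$$

We group the stages by the dyadic size of the current error. Departures in each group are driven by one latent sign. The two laws disagree about the effect of that sign, but only on variables that the departing subjects no longer reveal.

*Proof.* Let $\delta=n^{-1/2}$, and let $y_t$ solve (6) with $\lambda=1$ and $y_T=\delta$. Let $\beta_t=2^{-j(t)}$ be the largest power of two not exceeding $\omega(y_{t+1})$. Then $j(t)\ge0$ is nondecreasing in $t$, and $\delta\le2\beta_t$. Put $J=j(T-1)$. By (13), choose $i_t\ge2$ with
$$b_{i_t}\ge\omega(y_{t+1})/K,\qquad y_{t+1}/\sigma_{i_t}\ge\omega(y_{t+1})/K.\tag{15}$$
Set $\rho=1/(2K+8)$, $\kappa=c_0/(2K)$ and $\eta=4\kappa\rho$. We construct $P_\varsigma$ for $\varsigma=\pm1$.

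**Step 1: Confounder and treatment.** Let $U=(\xi,\zeta,D)$ with $D=(D_0,\dots,D_J)\in\{\pm1\}^{J+1}$, and let $\mu$ be the uniform product law on these coordinates. Set $Z_t=V=(\xi,\zeta)$. With $N=1+2\Gamma/3\le5/3$, define
$$P(U\in du,C=t)=\frac{\gamma_t(2+D_{j(t)})}{3N}\mu(du)\quad(t<T),\qquad P(U\in du,C=T)=\frac{\mu(du)}N.$$
The departure odds given $U$ are at most $\gamma_t$, and $(\xi,\zeta)$ is independent of $(C,D)$. Moreover,
$$\mathbb E[\mathbf 1(C=t)D_j]=\frac{\gamma_t}{3N}\mathbf 1(j(t)=j)\quad(t<T),\qquad\mathbb E[\mathbf 1(C=T)D_j]=0.\tag{16}$$
Put $u_t=\delta+\sum_{j=j(t)}^J2^{-j}D_j$, so that $|u_t|\le4\beta_t$. Let $p_t=P(C>t)\ge3/5$. By (16),
$$\mathbb E[S_tu_t]=\delta p_t+\frac1{3N}\sum_{t<s<T}\gamma_s\beta_s\ge\frac{y_{t+1}}{10}.\tag{17}$$
In the same way, $u=\delta+\sum_{j=0}^J2^{-j}D_j$ has $\mathbb Eu\ge y_0/10$.

**Step 2: Potential proxies and outcome.** Given $U$, and independently of $C$, choose one of two branches with equal probability.

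*Signal branch.* The $W^{\bar a}_t$ are independent, with densities
$$1+\rho\sum_{i\ge1,\ i\ne i_t}\sigma_i^{2/3}\varphi_i(\zeta)\varphi_i(w)+\rho\,\xi\,\frac{u_t}{\beta_t}\varphi_{i_t}(w).$$
These lie in $[0,2]$, because $\rho(2+2K+4\sqrt2)\le1$. Independently, $Y^{\bar a}$ is a random sign with mean $\eta\rho\varphi_1(\zeta)+\varsigma\kappa\rho\,\xi\delta$.

*Masking branch.* Choose a level $j\in\{0,\dots,J\}$ with probability $2^{-j-1}$, and draw a sign $B$ with mean $\varsigma\xi D_j$. Given $(j,B)$, draw the following independently:

- $W_t^{\bar a}$ is uniform if $j(t)\le j$;
- $W_t^{\bar a}$ has density $1+B\varphi_1(w)/2$ if $j(t)>j$;
- $Y^{\bar a}$ is a sign with mean $\eta B/2$.

With the remaining probability, the proxies are independent uniforms and $Y^{\bar a}$ is a fair sign.

Observations after departure are independent noise, as in Appendix B.

**Step 3: Bridges.** Let $h_t=\eta\varphi_1+\varsigma\kappa\beta_t\varphi_{i_t}$. By (15), $\eta^2+\kappa^2\beta_t^2/b_{i_t}^2\le2\kappa^2K^2\le c_0^2$, so $h_t\in\mathcal H_t$. Adding the two branches and using $\eta/4=\kappa\rho$,
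$$\begin{aligned}2\,\mathbb E[h_t(W_t^{\bar a})\mid U]&=\eta\rho\varphi_1(\zeta)+\varsigma\kappa\rho\,\xi u_t+\frac\eta4\,\varsigma\xi\sum_{j<j(t)}2^{-j}D_j\\&=\eta\rho\varphi_1(\zeta)+\varsigma\kappa\rho\,\xi u\\&=2\,\mathbb E[Y^{\bar a}\mid U].\end{aligned}$$
Conditional independence given $U$ now yields (1), both for $P_\varsigma$ and for its completions. Also $\theta_\varsigma=\varsigma\kappa\rho\,\mathbb E[u]/4$, so
$$\theta_+-\theta_-\ge\kappa\rho\,y_0/20.\tag{18}$$

**Step 4: The modulus condition.** Let $f=\sum_iv_i\varphi_i$ be a difference of two elements of $\mathcal H_t$. Then $\sum_iv_i^2/b_i^2\le4$. By (16), $\mathbb E[S_tD_j]=0$ for $j<j(t)$. The masking branch therefore contributes only to the constant term in
$$\mathbb E[S_tf\mid\xi,\zeta]=p_tv_0+\frac{\rho p_t}2\sum_{i\ge1,\ i\ne i_t}\sigma_i^{2/3}v_i\varphi_i(\zeta)+\frac\rho2\,\xi\,d_tv_{i_t},\qquad d_t=\frac{\mathbb E[S_tu_t]}{\beta_t}.$$
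By (15) and (17), $d_t\ge\sigma_{i_t}/(10K)$. Writing $x=|f|_t$, the definition of $k_t$ gives
$$\frac{4x^2}{c_0^2}=(p_tv_0)^2+\Big(p_tv_0+\frac\rho2d_tv_{i_t}\Big)^2+\rho^2p_t^2\sum_{i\ge1,\ i\ne i_t}\sigma_i^2v_i^2.$$
Since $a^2+(a+b)^2\ge(a^2+b^2)/3$, we obtain $x^2\ge c_1\sum_{i\ge0}\sigma_i^2v_i^2$ for some $c_1=c_1(K)>0$.

If $x=0$, then $f=0$. Otherwise, use the bound 2 on the densities and the upper inequality in (13), which also holds for $i=0,1$:
$$\|f\|_t^2\le2\sum_iv_i^2\le2K^2\omega(x)^2\sum_iv_i^2\Big(\frac1{b_i^2}+\frac{\sigma_i^2}{x^2}\Big)\le2K^2\Big(4+\frac1{c_1}\Big)\omega(x)^2.$$
This proves (3) with $\Lambda_0^2=2K^2(4+1/c_1)$.

**Step 5: Indistinguishability.** Reveal the branch and the level to the analyst, which can only increase the divergence.

Consider the masking branch at level $j$. If $C=T$ or $j(C)\ne j$, then (16) makes $B$ a fair sign given $(\xi,\zeta,C)$ under both laws. If $j(C)=j$, then $W_0,\dots,W_C$ are uniform and everything later is noise. In both cases the observed law does not depend on $\varsigma$.

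In the signal branch, only the mean of $Y$ on $\{C=T\}$ depends on $\varsigma$. That mean is a function of $(\xi,\zeta)$, has absolute value at most $1/2$, and changes by at most $2\kappa\rho\delta$. The $\chi^2$ divergence between signs with means $m_+$ and $m_-$ is $(m_+-m_-)^2/(1-m_-^2)$. Hence the Kullback–Leibler divergence of one trajectory is at most $8\kappa^2\rho^2/n$.

By Pinsker's inequality, the $n$-sample laws are within distance $2\kappa\rho\le1/4$. Lemma B.1 and (18) give the theorem with $c=\kappa\rho/80$. □

**Remark C.3 (Strictly positive definite kernels).** Averaging $k_t$ with any other kernel bounded by 1 reduces $|\cdot|_t$ by a factor of at most $\sqrt2$. The lower bounds here and in Appendix E therefore persist for integrally strictly positive definite kernels, with $\Lambda_0$ or $\tau$ multiplied by $\sqrt2$.

## D The Osgood Dichotomy

**Theorem D.1 (Dichotomy).**

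*(a) In any outcome model with $\Gamma>0$, $\mathfrak R_n^H\le\varepsilon$ as soon as*
$$\int_{r_n}^{\varepsilon/71}\frac{du}{\omega(u)}\ge4\Lambda\Gamma.$$
*Under Osgood's condition, this holds whenever $r_n$ is below a positive threshold that does not depend on $T$.*

*(b) Suppose $\iota(x)=\int_0^xdu/\omega(u)$ is finite. In the setting of Theorem C.2, let $\gamma_t=\Gamma/T$ with $0<\Gamma\le1$. Then there is $\varepsilon_0>0$ such that, for all $T$,*
$$n_T(\varepsilon_0)\ge\Big(\frac{\Gamma}{4\,\iota(2/T)}\Big)^T.$$
*The base tends to infinity with $T$.*

*Proof.* (a) In (6), monotonicity gives $\int_{y_{t+1}}^{y_t}du/\omega(u)\le\lambda\gamma_t$. Summing over $t$,
$$\int_{r_n}^{\Psi_{4\Lambda}(r_n)}\frac{du}{\omega(u)}\le4\Lambda\Gamma.$$
Thus $\Psi_{4\Lambda}(r_n)\le\varepsilon/71$, and Theorem A.1 applies.

(b) Choose $y^*\in(0,1]$ with $\iota(y^*)\le\Gamma/8$, and put $\varepsilon_0=cy^*$. Suppose $\mathfrak R_n^H\le\varepsilon_0$. Then the sequence in Theorem C.2 has $y_0\le y^*$.

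A step with ratio $y_t/y_{t+1}\le M$ has $\omega(y_t)\le M\omega(y_{t+1})$, and so
$$\iota(y_t)-\iota(y_{t+1})\ge\frac{y_t-y_{t+1}}{\omega(y_t)}\ge\frac\Gamma{MT}.\tag{19}$$
Taking $M=2$ shows that at most $T/4$ steps have ratio at most 2.

A step with ratio above 2 has $y_{t+1}<y_t-y_{t+1}\le1/T$, so it lies in $[0,2/T]$. Put $M_T=\Gamma/(4\iota(2/T))$. By (19), at most $T/4$ steps have ratio in $(2,M_T]$.

At least $T/2$ steps therefore have ratio above $\max(2,M_T)$. This gives $1\ge y_0\ge M_T^{T/2}n^{-1/2}$. □

### D.1 Calculations for Table 1

**First row.** The upper bound follows from $\Psi_{4\Lambda}(x)\le e^{4\Lambda\tau}x$. For the lower bound, take an even $T\ge\tau$ and $n\le2^\tau$. If $y_{T/2}<1/\tau$, then
$$y_{T/2}=(1+\tau/T)^{T/2}n^{-1/2}\ge2^{\tau/2}n^{-1/2}\ge1,$$
a contradiction. Each of the remaining $T/2$ steps thus adds $1/T$, and the risk is at least $c/2$.

**Moduli of the other rows.** The sequences are summable as required in (13). Balancing $b_i$ against $x/\sigma_i$ gives, in order,
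$$i\asymp\sqrt{\log(e/x)},\qquad i\asymp x^{-1/(s+p)},\qquad i\asymp\log(e/x).$$
These yield the listed moduli. The second row then follows from Theorem D.1.

**Last two rows.** Suppose the risk is at most $\varepsilon_0$. At most $T/4$ steps have ratio at most 2, so $y_{\lceil T/2\rceil}\le2^{-T/4}$. Fix $\vartheta\in(0,1)$. For large $T$ and all $t\ge\lceil T/2\rceil$, it follows that $\omega(y_{t+1})\le Ty_t\le y_t^\vartheta$.

For $\omega(x)=x^\alpha$, choose $\vartheta>\alpha$ to get $y_{t+1}\le y_t^{\vartheta/\alpha}$. For the last row we get $\log(e/y_{t+1})\ge c'y_t^{-\vartheta/s}$. Iterating $\lfloor T/2\rfloor$ times, up to $y_T=n^{-1/2}$, gives the two lower bounds.

Conversely, the iterates in Theorem A.1 satisfy $z_t\le(1+4\Lambda)\omega(z_{t+1})$ while $z_{t+1}\le1$. Inverting this inequality $T$ times gives upper bounds of the same form.

## E Exponential Barrier for Treatment Bridges

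**Theorem E.1 (Treatment bridges).** *In every treatment model with $\tau\ge1$, $\mathfrak R_n^Q\le K_0(2\tau)^Tr_n$ for an absolute constant $K_0$. If $T\ge4$, $\tau\ge16$ and $\gamma_t=\Gamma/T$ with $0<\Gamma\le1$, then (8) holds for suitable kernels and one-parameter classes with $r_n=2n^{-1/2}$.*

*Proof.* **Step 1: Upper bound.** Let $\Phi'_t$ be the feature map that defines $|\cdot|'_t$. Starting from $\hat q_{-1}=1$, let $\hat q_t$ minimize $\|\mathbb P_n[(S_tq-S_{t-1}\hat q_{t-1})\Phi'_t]\|$ over $\mathcal Q_t$ to within $n^{-1/2}$. Put $\Delta_t=\hat q_t-q_t$.

Compare $\hat q_t$ with $q_t$ as in Step 3 of Theorem A.1. Apply the argument for (10) to $\mathcal Q_t/2$ and $\mathcal Q_{t-1}/2$, with feature map $\Phi'_t$. For an absolute constant $K_1$, this gives
$$\mathbb E|\Delta_t|'_t\le K_1r_n+2\,\mathbb E\|\Delta_{t-1}\|_{t-1}.$$
By (4), $\mathbb E\|\Delta_{T-1}\|_{T-1}\le K_1(2\tau)^Tr_n$. By symmetrization, the risk of $\mathbb P_n[S_{T-1}\hat q_{T-1}Y]$ exceeds this quantity by at most $O(r_n)$.

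**Step 2: Blocks.** Put $\nu=\tau/8\ge2$, $m=\lfloor T/2\rfloor-1$ and $\bar\gamma=\Gamma/(4T)$. For $0\le j\le m$, let $\beta_j=(\Gamma/16)\nu^{j-m}$.

Partition $\{0,\dots,T-1\}$ into consecutive blocks $\mathcal B_0,\dots,\mathcal B_m$ with $\mathcal B_0=\{0\}$ and $|\mathcal B_j|\ge\beta_j/\bar\gamma$. This is possible because
$$\beta_0/\bar\gamma\le T2^{-m-2}\le1,\qquad\sum_j\lceil\beta_j/\bar\gamma\rceil\le m+1+T/2\le T.$$
Let $j(t)$ index the block containing $t$, and put $\alpha_t=\beta_{j(t)}/|\mathcal B_{j(t)}|\le\bar\gamma$.

**Step 3: The two laws.** Let $U=D=(D_1,\dots,D_m)\in\{\pm1\}^m$, with the convention $D_0=D_{-1}=1$. For $\varsigma=\pm1$, put
$$o_t=\bar\gamma+\varsigma\alpha_tD_{j(t)}\in[0,2\bar\gamma],\qquad N_\varsigma=1+\Gamma/4+\varsigma\beta_0\in[1,2].$$
Define
$$P_\varsigma(D=d,C=t)=\frac{2^{-m}o_t}{N_\varsigma}\quad(t<T),\qquad P_\varsigma(D=d,C=T)=\frac{2^{-m}}{N_\varsigma}.$$
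Let $F=0$ when $C<T$, and let $F$ be an independent fair bit when $C=T$. In temporal order, $F$ is a baseline proxy whose value 1 guarantees adherence. Set
$$Z_t=(F,G_t),\qquad G_t=\frac F{2\beta_{j(t)}}\sum_{s\le t}\alpha_sD_{j(s)}\in[-1,1],\qquad W_t^{\bar a}=D_{j(t)-1},\qquad Y^{\bar a}=D_m.$$
Given $(D,F)$, the departure odds are zero if $F=1$, and at most $2o_t\le\Gamma/T$ if $F=0$. With noise after departure, the pair has the properties listed in Appendix B.

**Step 4: Bridges.** Take $\mathcal Q_t=\{1+2(t+1)\bar\gamma F+vG_t:|v|\le1/4\}$. The choice $v=4\varsigma\beta_{j(t)}$ gives $Q_t=1+2F\sum_{s\le t}o_s$. Hence
$$\mathbb E[S_tQ_t\mid D]=\frac{\sum_{t<s<T}o_s+\big(1+\sum_{s\le t}o_s\big)}{1+\sum_{s<T}o_s}=1.$$
Conditional independence given $D$ yields (2), both for $P_\varsigma$ and for its completions. Also $\theta_\varsigma=\varsigma\beta_m/N_\varsigma$, so $\theta_+-\theta_-\ge\Gamma/16$.

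**Step 5: Conditioning.** Use the kernel $ww'$ on the current proxy $W_t\in\{\pm1\}$. Differences of elements of $\mathcal Q_t$ are multiples of $G_t$, and $\|G_t\|_t\le1$. On $\{F=1\}$, the vector $D$ is uniform. So for $t\ge1$,
$$|G_t|'_t=|\mathbb E[S_tG_tW_t]|=\frac1{2N_\varsigma}\cdot\frac{\beta_{j(t)-1}}{2\beta_{j(t)}}\ge\frac1{8\nu}=\frac1\tau.$$
For $t=0$ the value is $1/(4N_\varsigma)\ge1/\tau$. Thus (4) holds.

**Step 6: Indistinguishability.** Compare the observed-data measures $N_\varsigma P_\varsigma$. They agree on $\{C=T\}$.

On $\{C=t\}$ with $1\le t<T$, every $Z_s$ is zero, and the $W_s$ reveal only the $D_j$ with $j<j(t)$. Summing $o_t$ over $D_{j(t)}$ removes $\varsigma$, so the measures agree there too.

On $\{C=0\}$ they differ by a positive measure of mass $2\beta_0$. The one-trajectory laws are therefore within distance $2\beta_0$. For $n\le\nu^m$, the $n$-sample laws are within distance $2n\beta_0\le1/8$, and Lemma B.1 gives (8). □

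## F Related Work

**Ill-posed moment equations.** Chen & Reiss (2011) give minimax rates for a single instrumental variable equation. Measuring ill-posedness by a modulus of continuity is standard (Chen & Pouzo, 2012). The closest results on chains of equations are the upper bounds of Meza & Singh (2025) and Miao et al. (2022). We know of no earlier bound for general bridge classes that is uniform in $T$, nor of a criterion for when such a bound exists.

**Using both bridge families.** For any candidate sequence $\tilde H_t$ with $\tilde H_T=Y$, equation (2) gives the doubly robust identity
$$\theta-\mathbb E\tilde H_0=\sum_t\mathbb E[S_tQ_t(\tilde H_{t+1}-\tilde H_t)].$$
If the cumulative treatment bridges have bounded RKHS norm, the error is at most a multiple of the sum of the MMR residuals. This is the mechanism behind the guarantees of Shi et al. (2022) and Bennett & Kallus (2024), and it gives a setting where joint estimation is polynomial in $T$. Our completions show that existence and boundedness of the second family, without a complexity bound, are not enough.

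**Horizon lower bounds.** Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for off-policy evaluation in partially observed decision processes with history-dependent logging. Their coverage conditions are per step. Our instances have bounded cumulative weights, and their difficulty comes from unmeasured confounding.

**Borrowed tools.** Imputing only the censored outcomes goes back to Buckley & James (1979). Ying (2024) writes proximal bridge equations for censoring in a time-integrated form related to Step 1 of Theorem A.1. The comparison in Theorem D.1(a) is a discrete form of the inequalities of Osgood (1898) and Bihari (1956). The random labeling in Lemma B.1 follows an idea of Robins & Ritov (1997). Lemma C.1 is the usual discretization of a concave function from interpolation theory.

## G Limitations

The two sides of (7) run at speeds $1$ and $4\Lambda$. This does not affect the dichotomy or Table 1, but the ratio of the two bounds need not stay bounded.

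The lower bounds are worst-case statements for the specified classes. They do not apply when extra structure links the stages, or when both bridge families have low complexity. Ill-posedness is measured on the observed equations relative to the analyst's kernel, and stronger assumptions on the latent measurement process may allow faster rates.

We treat one static regime with a bounded outcome, assume that (5) can be approximately minimized, and report no experiments.
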